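# Doubling the number of state particles in SMC² without reweighting and without trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SMC² algorithm of Chopin, Jacob and Papaspiliopoulos, each parameter particle carries a particle filter whose size must grow with time. Short of restarting, the known exact ways to enlarge these filters either reweight the parameter particles or need a complete state trajectory for each of them. We ask how much of its past a filter must remember for its size to be doubled with no change of weight. We give an exact doubling step that runs only unconditional filters and costs half as much as one filter of the new size. It stores $J^3$ past states, where $J$ does not depend on time. Under the mixing conditions of the original paper, the likelihood estimate is uniformly close in law to the lognormal limit of an ordinary filter of the same cost, and the second moments agree up to a factor $1+O(1/J)$. The step remains exact when no past state is stored, but the estimate then behaves as a Mandelbrot cascade. In that case, acceptance probabilities stay bounded away from zero if and only if the log-likelihood variance at which doubling takes place is, on average, less than $4\log 2$.

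## 1 Introduction

### 1.1 Objectives

Take a state-space model with parameter $\theta$, prior $p(\theta)$, initial law $\mu_\theta$, transition kernel $f_\theta$ and observation density $g_\theta(y_t|x_t)$. We assume only that the states can be simulated and that $g_\theta$ can be evaluated.

The SMC² algorithm (Chopin et al., 2013) approximates $p(\theta|y_{1:t})$ by weighted $\theta$-particles. Each carries a particle filter with $N_x$ particles, which supplies an unbiased estimate $\hat Z_t$ of $p(y_{1:t}|\theta)$. The $\theta$-particles are rejuvenated by particle Metropolis–Hastings moves (Andrieu et al., 2010). These moves need $N_x$ to be of order $t$, so $N_x$ is doubled from time to time.

Doubling is delicate because the filter attached to a $\theta$-particle does not have the law of a fresh run. Under the target, its law is tilted by $\hat Z_t$, and the larger filter must be tilted in the same way. Our question is how much of the past must be kept to achieve this without touching the weights, and what is lost by keeping less.

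### 1.2 State of the art

Chopin et al. (2013) give two methods. The *exchange step* runs a fresh, larger filter and multiplies the weight by the ratio of the new likelihood estimate to the old one. It needs no history, but it can sharply reduce the effective sample size. The *conditional SMC step* leaves the weight unchanged, but conditions on a whole trajectory $x_{1:t}$.

Later work has mostly tried to make that trajectory available. One may store the surviving paths, which under mixing conditions amounts to $O(t+N_x\log N_x)$ states on average (Jacob et al., 2015). One may instead store a generator seed for each time step and replay the old filter (Chopin et al., 2015).

Duan and Fulop (2015) avoid the issue by restarting the sampler. Botha et al. (2023) approximate the backward kernel of the exchange step so that the weight becomes one. The new filter then has the law of a fresh run, which is not its law under the target. To our knowledge, every exact step with unchanged weights proposed so far uses an amount of history proportional to $t$.

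### 1.3 Proposed algorithm

We cut the time axis at no more than $J$ checkpoints, and keep $J^2$ particles at each. To double $N_x$, we run each piece of the filter once more from its checkpoint. We average the new likelihood factor with the old one and discard the new particles. The table compares this *averaging step* with the exact alternatives, for a move from $N_x$ to $2N_x$ at time $t$.

| Step | Weight | History per $\theta$-particle | Transitions simulated |
|---|---|---|---|
| Exchange | changed | none | $2N_xt$ |
| Conditional SMC, stored paths | unchanged | $O(t+N_x\log N_x)$ states | about $2N_xt$ |
| Conditional SMC, replay | unchanged | $t$ seeds | about $3N_xt$ |
| Averaging | unchanged | $J^3$ states and $J$ numbers | $N_xt$ |

After several doublings, the likelihood estimate comes from a nested arrangement of small filters, and later moves must use the same arrangement. The main work is to determine whether the quality of the estimate decays as the nesting deepens. We prove that a bounded number of checkpoints makes the loss as small as desired, uniformly in time. With no checkpoints there is a phase transition, which we locate exactly.

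Several ingredients are known.

- Tilting an average of independent copies amounts to tilting one of them (see Arratia et al., 2019). This underlies conditional SMC and the analysis of averaged estimators by Sherlock et al. (2017).
- Running several continuations, averaging their weights and retaining one goes back to Rosenbluth and Rosenbluth (1955). Whole filters are treated as particles by Vergé et al. (2015) and Naesseth et al. (2015).
- The alternation of products and averages in our estimate is that of polymers on hierarchical lattices (Cook and Derrida, 1989).
- The lognormal limit for an ordinary filter is due to Bérard et al. (2014). The limit without checkpoints is the cascade of Mandelbrot (1974), studied by Kahane and Peyrière (1976).

### 1.4 Plan, notations

Section 2 describes SMC² for filters built from pieces. Section 3 gives the averaging step and the results. Section 4 evaluates the limiting formulas, and Section 5 discusses scope. Longer proofs are in the appendices.

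We write $c(\varphi)$ for the integral of $\varphi$ with respect to $c$, and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The law of $\exp(\sqrt\lambda\,\zeta-\lambda/2)$, with $\zeta$ standard normal, is $\mathrm{LN}(\lambda)$. Dependence on $\theta$ is often left implicit.

## 2 Preliminaries

### 2.1 Particle filters and stages

A *cloud* is a finitely supported probability measure on the state space. The only cloud at time $0$ is the point mass $c_0$ at a dummy state, from which the transition is $\mu_\theta$. For $a\le b$, put
$$
Q_{a,b}\varphi(x)=\mathbb E\Big[\varphi(x_b)\prod_{s=a+1}^b g_\theta(y_s|x_s)\,\Big|\,x_a=x\Big].
$$
A *stage* $S$ on $(a,b]$ is a randomised procedure that takes $\theta$ and a cloud $c$ at time $a$. It returns a *gain* $G\ge0$ and a cloud $c'$ at time $b$ such that
$$
\mathbb E[G\,c'(\varphi)]=c(Q_{a,b}\varphi)\qquad\text{for all bounded }\varphi. \tag{1}
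$$
We denote the law of the output by $S(c;dG,dc')$.

A *plain stage* with $N$ particles is the bootstrap filter started from $c$.

---

Set $G=1$ and $c_a=c$. For $s=a+1,\dots,b$:

**(a)** Draw $x_s^1,\dots,x_s^N$ independently from the mixture $c_{s-1}f_\theta$.

**(b)** Multiply $G$ by $N^{-1}\sum_n g_\theta(y_s|x_s^n)$, and set $c_s\propto\sum_n g_\theta(y_s|x_s^n)\,\delta_{x_s^n}$.

Return $G$ and $c_b$.

---

A plain stage may end by *thinning* to $M$ points, which replaces $c_b$ by the empirical measure of $M$ independent draws from it. In both cases, (1) is the usual unbiasedness property (Del Moral, 2004, Proposition 7.4.1).

Two stages on adjacent intervals may be *concatenated*: the second is run from the output of the first, and the gains are multiplied. This preserves (1).

### 2.2 SMC² for a general design

A *design* is a list of stages $S_1,\dots,S_n$ on consecutive intervals covering $(0,t]$. It is common to all $\theta$-particles. Running it from $c_0$ produces a record $(G_j,c_j)_{j\le n}$ and the estimate $\hat Z_t=\prod_jG_j$. Here clouds are indexed by stage. The extended target is
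$$
\pi_t(d\theta,dG_{1:n},dc_{1:n})=\frac{p(\theta)\,d\theta}{p(y_{1:t})}\prod_{j=1}^nG_j\,S_j(c_{j-1};dG_j,dc_j). \tag{2}
$$
By (1), drawing from $\pi_t$ and then drawing $x_t$ from $c_n$ gives a sample from $p(\theta,x_t|y_{1:t})$.

The usual operations carry over. When the last stage is extended by one iteration, the weight of the $\theta$-particle is multiplied by the new factor of the gain. A Metropolis–Hastings move proposes $\tilde\theta$, runs the current design at $\tilde\theta$, and uses the two likelihood estimates in the acceptance ratio. This leaves (2) invariant.

Thinning the last cloud, or concatenating two stages and forgetting the cloud between them, maps (2) to the target of the modified design. Neither changes the weights.

## 3 Doubling $N_x$: the averaging step

Given a stage $S$, define its *double* $S^+$ as follows. Run $S$ twice, independently, from the same input, obtaining $(G^1,c^1)$ and $(G^2,c^2)$. Draw $I\in\{1,2\}$ with probability proportional to $G^I$, arbitrarily if both gains vanish. Return $\bar G=(G^1+G^2)/2$ and $c^I$.

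The averaging step converts a record for $S_1,\dots,S_n$ into a record for $S_1^+,\dots,S_n^+$.

---

For each $\theta$-particle:

**(a)** For $j=1,\dots,n$, independently, run $S_j$ from the stored cloud $c_{j-1}$. Keep only the gain $G_j'$.

**(b)** Replace each $G_j$ by $(G_j+G_j')/2$. Leave $\theta$, its weight and all its clouds unchanged.

Then replace each $S_j$ by $S_j^+$ in the design, and $N_x$ by $2N_x$.

---

To keep the record short, fix an even integer $J$ and run SMC² as follows.

---

Draw the $\theta$-particles from the prior and set $\ell=J$. At time $t=1,2,\dots$:

**(a)** Open a new plain stage if none is open. Extend the open stage by one iteration with $N_x$ particles, and update the weights.

**(b)** If required, resample and move the $\theta$-particles.

**(c)** If $t$ is a multiple of $\ell$:

1. Close the open stage by thinning to $J^2$ points.
2. If a doubling is scheduled, apply the averaging step.
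3. If there are $J$ stages, concatenate them in consecutive pairs and double $\ell$.

---

Throughout, the doubling times are deterministic.

### 3.1 Formal justification

**Proposition 1.** *The double of a stage is a stage. The averaging step maps the target (2) of $S_1,\dots,S_n$ to the target (2) of $S_1^+,\dots,S_n^+$.*

*Proof.* Let $F\ge0$. Summing over $I$ and using the symmetry of the two runs,
$$
\mathbb E[\bar G\,F(\bar G,c^I)]=\tfrac12\,\mathbb E[G^1F(\bar G,c^1)+G^2F(\bar G,c^2)]=\mathbb E[G^1F(\bar G,c^1)]. \tag{3}
$$
Taking $F(G,c')=c'(\varphi)$ gives (1).

For general $F$, (3) says that the measure $G\,S^+(c;dG,dc')$ is obtained from $G\,S(c;dG,dc')$ by averaging $G$ with an independent gain generated from $c$, leaving $c'$ fixed. In (2), factor $j$ affects the later factors only through $c_j$. The identity can therefore be applied to each factor in turn. ∎

No assumption on the model is used, and the estimates may vanish with positive probability.

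### 3.2 Complexity

#### 3.2.1 Memory and computational cost

There are at most $J$ stages. Apart from its current cloud, a $\theta$-particle therefore stores at most $J^3$ states and $J$ gains.

By induction on the number of doublings, a run of the design simulates exactly $N_x$ transitions at each time $s\le t$. A Metropolis–Hastings move thus uses $N_xt$ transitions, as with an ordinary filter. The averaging step uses $N_xt$ transitions, where $N_x$ is the size before doubling.

#### 3.2.2 Stability

Let $N_x(t)$ be the size in force in Steps (a) and (b) at time $t$. Put $V_t=\hat Z_t/p(y_{1:t}|\theta)$, where $\hat Z_t$ comes from a fresh run of the design used in Step (b).

We make two assumptions. The first is the mixing condition of Chopin et al. (2013). The second says that $N_x$ is of order $t$.

**(H1)** There are $\beta,\delta>1$ such that $f_\theta(\cdot|x)\le\beta f_\theta(\cdot|x')$ and $0<g_\theta(y|x)\le\delta\, g_\theta(y|x')$ for all $\theta,x,x',y$.

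**(H2)** There is $\tau\ge2$ such that $\tau^{-1}\max(t,J^2)\le N_x(t)\le\tau\max(t,J^2)$ for all $t$.

For $s\le u$, let $\rho_{s,u}$ be the variance of $p(y_{s:u}|x_s,\theta)$ divided by its squared mean, when $x_s\sim p(x_s|y_{1:s-1},\theta)$. Put
$$
v_t=\sum_{s=1}^t\rho_{s,t}.
$$
For an ordinary filter whose size $N_x$ is of order $t$, the normalised likelihood estimate is asymptotically $\mathrm{LN}(v_t/N_x)$ (Bérard et al., 2014; see also Proposition 4). This law, whose second moment is $\exp(v_t/N_x)$, is our benchmark.

**Proposition 2.** *Assume (H1) and (H2). There are constants $K,J_0$ and a sequence $\varepsilon_J\to0$, depending only on $\beta,\delta,\tau$, such that the following hold for every even $J\ge J_0$, every $t$, every $\theta$ and every data sequence.*

*(a) The second moment satisfies*
$$
\Big|\log\mathbb E[V_t^2]-\frac{v_t}{N_x(t)}\Big|\le\frac KJ.
$$

*(b) The $L^1$ Wasserstein distance between the law of $V_t$ and $\mathrm{LN}(v_t/N_x(t))$ is at most $\varepsilon_J$.*

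The proof is in Appendix B.

To see what this means for the moves, let $R$ be the Metropolis–Hastings ratio computed with exact likelihoods. At stationarity, a move from $\theta$ to $\tilde\theta$ is accepted with probability $\mathbb E\min(V_t,R\tilde V_t)$, where $\tilde V_t$ comes from an independent run at $\tilde\theta$. By (b), this is within $(1+R)\varepsilon_J$ of its value under the benchmark. The mean of $R$ under the posterior and the proposal is at most one. So the overall acceptance rate is within $2\varepsilon_J$ of the benchmark, for every proposal and at all times.

Thinning adds a little noise to later weights. Each thinning contributes a factor of conditional variance at most $\beta/J^2$ to the product (6) below. There are at most $J$ thinnings in $(t,2t]$, so the second-moment bound that this product gives over that period is inflated by at most $e^{\beta/J}$.

### 3.3 Doing without checkpoints

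Suppose now that no past state is stored. The design is a single stage on $(0,t]$, and there is no thinning. To double $N_x$, run the whole stage once more and combine the two outputs into
$$
\bar G=\frac{G^1+G^2}2,\qquad \bar c=\frac{G^1c^1+G^2c^2}{G^1+G^2}.
$$
The clouds can be pooled here because no later stage has yet been generated from the old one. The new design consists of two runs combined in this way. Its output is symmetric in the two runs, so $\mathbb E[\bar G F(\bar G,\bar c)]=\mathbb E[G^1F(\bar G,\bar c)]$. The step is again exact with unchanged weights.

Fix $\theta$ and the data. Let $t_0<t_1<\cdots$ be the doubling times, and let $N_k=2^kN_0$ be the size used on $(t_{k-1},t_k]$, with $t_{-1}=0$. Define
$$
\lambda_k=\frac{v_{t_k}}{N_k},\qquad 
\bar\lambda=\lim_{n\to\infty}\ \limsup_{k\to\infty}\ \frac1n\sum_{j=k+1}^{k+n}\lambda_j .
$$
The limit exists by subadditivity. The number $\lambda_k$ is the benchmark log-likelihood variance just before doubling.

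Let $\alpha_t=\mathbb E\min(V_t,V_t')$, with $V_t'$ an independent copy of $V_t$. This is the stationary acceptance probability of a move that proposes the current $\theta$ again.

Finally, attach independent $\mathrm{LN}(\lambda/2)$ variables to the nodes of the infinite binary tree. Give each node at depth $n$ a weight equal to $2^{-n}$ times the product of the variables at its $n$ strict ancestors. The total weight at depth $n$ is a nonnegative martingale. Its limit $W_\lambda$ is the mass of the lognormal Mandelbrot cascade.

**Proposition 3.** *Consider the algorithm without checkpoints. Assume (H1), and (H2) with $J=1$.*

*(a) We have $\inf_t\alpha_t>0$ if and only if $\bar\lambda<4\log2$.*

*(b) If $\lambda_k\to\lambda$, then $V_{t_k}$ converges in law to $W_\lambda$. This limit has mean one if $\lambda<4\log2$, and is zero otherwise.*

The proof is in Appendix C. Part (a) includes the critical case, and assumes no stationarity of the data.

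The threshold $4\log2\approx2.77$ lies inside the range of log-likelihood variances recommended for particle Metropolis–Hastings, roughly $1$ to $3.3$ (Doucet et al., 2015; Sherlock et al., 2015). If $\lambda_k\to\lambda\ge4\log 2$, all moves from $\theta$ at the times $t_k$ with bounded $R$ are asymptotically rejected, because $\mathbb E\min(V,R\tilde V)\le\sqrt R\,\mathbb E\sqrt V$. This happens although $N_x$ grows linearly. Proposition 2 has no such threshold.

## 4 Numerical illustrations

We evaluate the limiting formulas; no simulation is involved. Let $\lambda$ be the benchmark variance at which doubling occurs.

For the exchange step with lognormal estimates, the old estimate $V$ is $\mathrm{LN}(\lambda)$ and the new one $\tilde V$ is $\mathrm{LN}(\lambda/2)$. Under the target, the incremental weight has second moment $\mathbb E[\tilde V^2]\,\mathbb E[1/V]=e^{3\lambda/2}$. Starting from equal weights, the effective sample size falls to a fraction $e^{-3\lambda/2}$. The averaging step leaves it unchanged.

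For the non-degenerate cascade and $p>1$, the criterion of Kahane and Peyrière (1976) says that $\mathbb EW_\lambda^p<\infty$ if and only if $p\lambda<4\log2$. Splitting at the root gives $\mathbb EW_\lambda^2=e^{\lambda/2}/(2-e^{\lambda/2})$ for $\lambda<2\log2$.

| $\lambda$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| Fraction of effective sample size left by an exchange | 0.47 | 0.22 | 0.05 | 0.01 |
| Variance of the limit, ordinary filter or $J\to\infty$ | 0.65 | 1.72 | 6.39 | 19.1 |
| Variance of the limit, no checkpoints | 0.79 | 3.69 | $\infty$ | limit is $0$ |

## 5 Extensions

### 5.1 Other filters

Proposition 1 uses only (1). It applies to other unbiased resampling schemes, to guided proposals and to filters with random weights, and no conditional version of the filter has to be derived. The same proof multiplies $N_x$ by any integer $b$, using $b-1$ fresh runs.

### 5.2 Limits of the results

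Propositions 2 and 3 concern the bootstrap filter under strong mixing. They describe the likelihood estimate and the acceptance rates, and are not error bounds for a finite population of $\theta$-particles. Doubling times chosen from that population are not covered. We do not know whether the order $J^3$ is the least memory that gives accuracy $1/J$.

## Appendix A: Estimates for a plain stage

This appendix follows the methods of Del Moral (2004) and Bérard et al. (2014). We give the details because we need uniformity in the input cloud. From now on, $K$ denotes constants that depend only on $\beta,\delta,\tau$.

**Normalised gains.** Fix a horizon $u$, and put $H_s=Q_{s,u}1$ and $h_s=g_\theta(y_s|\cdot)H_s$. Then $H_{s-1}=f_\theta h_s$. By (H1),
$$
\sup H_s\le\beta\inf H_s,\qquad\sup h_s\le\beta\delta\inf h_s,\qquad\rho_{s,u}\le\beta\delta .
$$
The *normalised gain* of a stage on $(a,b]$, with $b\le u$ and input $c$, is
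$$
A=G\,c'(H_b)/c(H_a).
$$
It has mean one by (1), and normalised gains multiply under concatenation. For $u=b$ it equals $\Gamma:=G/\mathbb EG$. For $a=0$ and $b=u=t$ it equals $V_t$.

**Forgetting.** Put $P_{a,b}\varphi=Q_{a,b}\varphi/Q_{a,b}1$. This kernel is a product of $b-a$ Markov kernels of the form $f_\theta(dx'|x)h(x')/f_\theta h(x)$. In each of them, any row dominates $\beta^{-2}$ times any other row. Hence, with $r=1-\beta^{-2}$,
$$
\operatorname{osc}(P_{a,b}\varphi)\le r^{b-a}\operatorname{osc}\varphi. \tag{4}
$$
For $s\le t\le u$, we have $p(y_{s:u}|x_s,\theta)/p(y_{s:t}|x_s,\theta)=P_{s,t}H_t(x_s)$. By (4), the ratio of the supremum to the infimum of this function is at most $1+\beta r^{t-s}$. So $|\rho_{s,u}-\rho_{s,t}|\le Kr^{t-s}$, and
$$
\Big|\sum_{s=1}^t\rho_{s,u}-v_t\Big|\le K\qquad(t\le u). \tag{5}
$$

**Products of martingale factors.** Consider a triangular array of martingale differences $X_j>-1$. Suppose that the sum of the conditional variances tends in probability to a constant $\lambda$. Suppose also Lindeberg's condition, that $\sum_j\mathbb E[X_j^2;|X_j|>\epsilon]\to0$ for each $\epsilon>0$.

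Then $\sum X_j\to N(0,\lambda)$ in law, while $\sum X_j^2\to\lambda$ and $\max|X_j|\to0$ in probability (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23). Expanding the logarithm gives $\prod(1+X_j)\to\mathrm{LN}(\lambda)$ in law. We call this the *product limit theorem*.

**Proposition 4.** *Assume (H1). Consider a plain stage on $(a,b]$ with $N$ particles, thinned to $M$ points, where $M=\infty$ means no thinning. Suppose $z:=(b-a)/N\le2\tau$. Put $w=N^{-1}\sum_{s=a+1}^b\rho_{s,u}$, and let $\eta_s$ be the exact filtering law at time $s$. Uniformly in the input cloud and in $u\ge b$:*

*(i) $\|c'(\varphi)-\eta_b(\varphi)\|_4\le K(N^{-1/2}+M^{-1/2}+r^{b-a})\operatorname{osc}\varphi$.*

*(ii) $\|A-1\|_4^2\le K(z+1/M)$.*

*(iii) $|\operatorname{Var}A-w|\le K(z^2+1/N+1/M)$.*

*(iv) Along any sequence of such stages and inputs with $M=\infty$, $N\to\infty$ and $w\to\lambda$, we have $A\to\mathrm{LN}(\lambda)$ in law.*

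*Proof.* Here $c_s$ is the cloud at time $s$. Put $\Phi_s(c)=c(Q_{s,b}\varphi)/c(Q_{s,b}1)$. Both $\Phi_a(c_a)$ and $\eta_b(\varphi)$ are averages of $P_{a,b}\varphi$, so they differ by at most $r^{b-a}\operatorname{osc}\varphi$.

Next, $c_b(\varphi)-\Phi_a(c_a)$ is the sum over $a<s\le b$ of
$$
\Phi_s(c_s)-\Phi_{s-1}(c_{s-1})=\frac{\sum_n h(x_s^n)\{P_{s,b}\varphi(x_s^n)-\Phi_{s-1}(c_{s-1})\}}{\sum_nh(x_s^n)},\qquad h=g_\theta(y_s|\cdot)\,Q_{s,b}1 .
$$
Given the past, the terms of the numerator are independent and centred. By (4), they are bounded by $(\sup h)\,r^{b-s}\operatorname{osc}\varphi$. The denominator is at least $N\inf h$. The ratio therefore has $L^4$ norm at most $KN^{-1/2}r^{b-s}\operatorname{osc}\varphi$. Summing over $s$ and adding the sampling error of the thinning gives (i).

Before thinning, the normalised gain is $A_b$, where
$$
A_s=\prod_{i=a+1}^s(1+\xi_i),\qquad 1+\xi_i=\frac{N^{-1}\sum_nh_i(x_i^n)}{c_{i-1}(H_{i-1})}. \tag{6}
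$$
Thinning adds the factor $c'(H_b)/c_b(H_b)$.

Given the past, $\xi_s$ is an average of $N$ independent centred variables bounded by $K$. The same holds for the thinning factor minus one, with $M$ in place of $N$. So the conditional fourth moments of $\xi_s$ and $1+\xi_s$ are at most $K/N^2$ and $1+K/N$. It follows that $\|A_s\|_4\le K$ and $\|A_s-A_{s-1}\|_4^2\le K/N$, and that the thinning increment has squared norm at most $K/M$. By the Burkholder and Minkowski inequalities, $\|A-1\|_4^2$ is at most $K$ times the sum of these squared norms. This is (ii).

The conditional variance of $\xi_s$ is $\hat\rho_s/N$, where
$$
\hat\rho_s=\frac{c_{s-1}(f_\theta(h_s^2))}{c_{s-1}(f_\theta h_s)^2}-1 .
$$
Replacing $c_{s-1}$ by $\eta_{s-1}$ gives $\rho_{s,u}$. Scale $h_s$ to have infimum one and apply (i) on $(a,s-1]$ to both integrals. This yields
$$
\|\hat\rho_s-\rho_{s,u}\|_4\le K(N^{-1/2}+r^{s-1-a}). \tag{7}
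$$
By orthogonality of martingale increments,
$$
\operatorname{Var}A=N^{-1}\sum_s\mathbb E[A_{s-1}^2\hat\rho_s]+O(1/M).
$$
By (ii), $\mathbb EA_{s-1}^2=1+O(z)$. By (7) and the Cauchy–Schwarz inequality, each summand is then $\rho_{s,u}+O(z+N^{-1/2}+r^{s-1-a})$. Since $zN^{-1/2}\le z^2+1/N$, (iii) follows.

For (iv), (7) shows that $N^{-1}\sum_s\hat\rho_s\to\lambda$ in probability. Also $\sum_s\mathbb E\xi_s^4\le K/N$, which gives Lindeberg's condition. The product limit theorem applies. ∎

## Appendix B: Proof of Proposition 2

Fix $t$ and take the horizon $u=t$. We follow the construction of the design up to time $t$.

By (H2), every plain stage used has $N\ge J^2/\tau$ and $z\le2\tau/J$. If it is closed, it also has $M=J^2$ and length at least $J$. For any stage $S$ on $(a,b]$ with input $c$, write $\chi_S(c)=\operatorname{Var}A$.

**Step 1: the effect of doubling.** Write $A=\Gamma Y$, where
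$$
Y=\frac{c'(H_b)}{\tilde c(H_b)},\qquad\tilde c(\varphi)=\frac{c(Q_{a,b}\varphi)}{c(Q_{a,b}1)}.
$$
Then $Y\le\beta$ and $\mathbb E\Gamma=\mathbb E[\Gamma Y]=1$. Put $e_S(c)=\mathbb E[\Gamma Y^2]-1$. This is the variance of $Y$ under the law tilted by $\Gamma$.

Index the two runs in $S^+$ by subscripts. By (3) and their independence,
$$
1+\chi_{S^+}=\mathbb E[\bar\Gamma^2Y_I^2]=\mathbb E\Big[\Gamma_1\frac{\Gamma_1+\Gamma_2}2Y_1^2\Big]=\frac{1+\chi_S}2+\frac{1+e_S}2 .
$$
Therefore
$$
\chi_{S^+}=(\chi_S+e_S)/2. \tag{8}
$$

**Step 2: the term $e_S$ does not grow with the nesting.** Consider the kernel on clouds defined by $\mathsf Q_SF(c)=\mathbb E[G\,F(c')]$. By (3), $\mathsf Q_{S^+}=\mathsf Q_S$. Under concatenation, these kernels compose.

So for every closed stage $S$ built by the algorithm, $\mathsf Q_S$ is a product of kernels of plain stages, and it ends with that of a closed plain stage $S_*$. For $F\ge0$, it follows that
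$$
\frac{\mathsf Q_SF(c)}{\mathsf Q_S1(c)}\le\sup_{c_*}\frac{\mathsf Q_{S_*}F(c_*)}{\mathsf Q_{S_*}1(c_*)} .
$$
Scale $H_b$ to have infimum one, and take $F(c')=\{c'(H_b)-\eta_b(H_b)\}^2$. The left side is at least $e_S(c)$, since a variance is at most the mean square deviation from any constant and $\tilde c(H_b)\ge1$.

Each ratio on the right is at most $\|\Gamma\|_2\,\|c'(H_b)-\eta_b(H_b)\|_4^2$, computed for $S_*$. By Proposition 4(i) and (ii),
$$
0\le e_S(c)\le K(J^{-2}+r^{2J})\le K/J^2. \tag{9}
$$

**Step 3: the total error.** At any point of the construction, with current size $N_x$, define for each stage of the design
$$
w_S=\frac1{N_x}\sum_{s=a+1}^b\rho_{s,t},\qquad\Delta_S=\sup_c|\chi_S(c)-w_S|,
$$
and let $D=\sum_S\Delta_S$. There are at most $J$ stages, and (H2) gives $w_S\le K/J$. Three operations change $D$.

- *Adding a plain stage*, open or closed, increases $D$ by at most $K/J^2$, by Proposition 4(iii).
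- *Doubling* halves every $w_S$. By (8) and (9), the new value of $D$ is at most $D/2+K/J$.
- *Concatenating* $S_1$ and $S_2$ gives $1+\chi=\mathbb E[A_1^2\{1+\chi_{S_2}(c')\}]$, where $c'$ is the output of $S_1$. The error of the new stage is thus at most $\Delta_1+\Delta_2+(w_1+\Delta_1)(w_2+\Delta_2)$. The last product is at most $w_1^2+w_2^2+\Delta_1^2+\Delta_2^2$. After a full round of concatenations, the new value of $D$ is at most $D+D^2+K/J$.

By (H2), during a period in which $N_x$ is constant, $\max(s,J^2)$ varies by a factor of at most $\tau^2$ as the time $s$ advances. Such a period contains at most $K$ rounds of concatenation and at most $KJ$ new plain stages.

Hence there is a constant $K_1$ with the following property. As long as $D\le J^{-1/2}$, one period increases $D$ by at most $K_1/J$, and a doubling turns $D$ into at most $D/2+K_1/J$.

Let $J\ge16K_1^2$. A period that starts with $D\le3K_1/J$ has $D\le4K_1/J\le J^{-1/2}$ throughout. The next period then starts with $D\le3K_1/J$ again. Since $D=0$ initially,
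$$
D\le4K_1/J\qquad\text{at all times.} \tag{10}
$$

**Step 4: part (a).** Write $V_t=\prod_jA_j$, with one factor for each stage of the final design. Given the earlier stages, $A_j$ has mean one and variance within $\Delta_j$ of $w_j$. Successive conditioning gives
$$
\prod_j\{1+\max(w_j-\Delta_j,0)\}\le\mathbb EV_t^2\le\prod_j(1+w_j+\Delta_j).
$$
We have $\sum_jw_j=v_t/N_x(t)$ and $\sum_jw_j^2\le K/J$. Taking logarithms and using (10) proves (a).

**Step 5: part (b).** Take any sequence of models, data, schedules and times, with $\beta,\delta,\tau$ fixed and $J\to\infty$. Since $v_t/N_x(t)\le K$, we may pass to a subsequence along which it tends to some $\lambda$. It suffices to show that $V_t\to\mathrm{LN}(\lambda)$ in law. Indeed, all the variables are nonnegative with mean one, so convergence in law implies convergence in the Wasserstein distance.

By (10), the sum of the conditional variances of the $A_j-1$ tends to $\lambda$. It remains to check Lindeberg's condition.

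Let $\kappa_S$ be the supremum of $\|A-1\|_4$ over all inputs and all horizons $u\ge b$. In particular $\|\Gamma-1\|_4\le\kappa_S$. For plain stages, $\kappa_S\le KJ^{-1/2}$ by Proposition 4(ii). We have the identities
$$
\bar\Gamma Y_I-1=(\bar\Gamma-\Gamma_I)Y_I+(A_I-1),\qquad A_1A_2-1=A_1(A_2-1)+(A_1-1).
$$
The first gives $\kappa_{S^+}\le(\beta+2)\kappa_S$. The second gives the bound $\kappa_1+\kappa_2+\kappa_1\kappa_2$ for a concatenation.

Fix an integer $d\ge1$. By (H2), at most $Kd$ doublings and rounds of concatenation occur after time $2^{-d}t$. So every stage contained in $(2^{-d}t,t]$ has $\kappa_S\le K_dJ^{-1/2}$, where $K_d$ also depends on $d$. The sum of $\mathbb E(A_j-1)^4$ over these stages is at most $K_d^4/J$, which tends to zero.

The remaining stages cover at most $2^{-d}t+\ell$ time steps. By (10), their variances sum to at most $K(2^{-d}+1/J)$.

The upper limit of the Lindeberg sum is therefore at most $K2^{-d}$ for every $d$, so it is zero. The product limit theorem completes the proof. ∎

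## Appendix C: Proof of Proposition 3

**Step 1: the recursion.** For $u\ge t_k$, let $U_{k,u}$ be the normalised gain, with horizon $u$, of the stage on $(0,t_k]$ before doubling. Thus $V_{t_k}=U_{k,t_k}$. Pooling averages the two normalised gains, so
$$
U_{k,u}=A_{k,u}\,\frac{U_{k-1,u}+U'_{k-1,u}}2. \tag{11}
$$
Here $U'_{k-1,u}$ comes from an independent run, and $A_{k,u}$ belongs to a plain stage on $(t_{k-1},t_k]$ started from the pooled cloud.

Put $\sigma_k^2=\max(\lambda_k-\lambda_{k-1}/2,0)$. By (5), the nonnegative quantity $w$ of this plain stage equals $\lambda_k-\lambda_{k-1}/2+O(1/N_k)$, uniformly in $u$. Hence $w=\sigma_k^2+o(1)$ and $\sigma_k^2=\lambda_k-\lambda_{k-1}/2+o(1)$. The $\lambda_k$ are bounded, so
$$
\lim_{n\to\infty}\limsup_{k\to\infty}\frac1n\sum_{j=k+1}^{k+n}\sigma_j^2=\bar\lambda/2. \tag{12}
$$
Apply Proposition 4(ii) and (iv) along subsequences. The conditional law of $A_{k,u}$ has a bounded fourth moment, and its Wasserstein distance to $\mathrm{LN}(\sigma_k^2)$ tends to zero as $k\to\infty$. Both statements are uniform in $u$ and in the input cloud.

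**Step 2: sufficiency in (a).** We use the moment argument of Kahane and Peyrière (1976). Suppose $\bar\lambda<4\log2$, and choose $p\in(1,2)$ with $p\bar\lambda<4\log2$. Put
$$
m_k=\sup_u\mathbb EU_{k,u}^p,\qquad q_k=2^{1-p}\sup_{c,u}\mathbb EA_{k,u}^p .
$$
Since $(x+y)^p\le(x^{p/2}+y^{p/2})^2$ and $\mathbb EU_{k-1,u}^{p/2}\le1$, equation (11) gives
$$
m_k\le q_k(m_{k-1}+1).
$$
By Step 1, $\log q_k=(p-1)(p\sigma_k^2/2-\log2)+o(1)$. The $q_k$ are bounded. By (12), there is an $n$ such that every sufficiently late product of $n$ consecutive $q_k$ is at most $1/2$. Hence $\sup_km_k<\infty$.

For $t_{k-1}<t\le t_k$, the same decomposition with a shorter last stage gives $\mathbb EV_t^p\le Km_{k-1}$. So $V_t$ is bounded in $L^p$. By Hölder's inequality,
$$
\tfrac12\le\mathbb E[V_t;V_t\ge\tfrac12]\le\|V_t\|_p\,\mathbb P(V_t\ge\tfrac12)^{1-1/p}.
$$
Therefore $\alpha_t\ge\frac12\mathbb P(V_t\ge\frac12)^2$ is bounded away from zero.

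**Step 3: the top of the tree.** Let $k\to\infty$ along a subsequence such that $\sigma^2_{k-i+1}\to\gamma_i$ for each $i\ge1$. Build a cascade as in Section 3.3, using $\mathrm{LN}(\gamma_i)$ variables at depth $i-1$. Let $\Pi_\nu$ be the weight of node $\nu$. Let $W^{(n)}$ be the total weight at depth $n$, and $W$ its almost sure limit.

Fix $n$ and apply (11) $n$ times, with $u=t_k$. This expresses $V_{t_k}$ through $2^n$ independent copies $U^\nu$ of $U_{k-n,t_k}$ and $2^n-1$ normalised gains of plain stages.

Generate the $U^\nu$ and their clouds first, and then the plain stages from the bottom up. By Step 1, the conditional law of each gain converges to its lognormal limit, uniformly in everything generated before it. Conditional quantile coupling therefore matches these gains with independent lognormal variables, which are also independent of the $U^\nu$, with differences tending to zero in probability. The $U^\nu$ have mean one and so are tight. Consequently
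$$
V_{t_k}-\sum_{|\nu|=n}\Pi_\nu U^\nu\to0\quad\text{in probability.} \tag{13}
$$
Applying Jensen's inequality conditionally on the $\Pi_\nu$ gives
$$
\limsup_k\mathbb E\min(1,V_{t_k})\le\mathbb E\min(1,W^{(n)})\qquad\text{for every }n .
$$
If $W=0$ almost surely, it follows that $V_{t_k}\to0$ in probability. Since $\sqrt{V_{t_k}}$ is bounded in $L^2$, we then also have $\alpha_{t_k}\le(\mathbb E\sqrt{V_{t_k}})^2\to0$.

**Step 4: a condition for $W=0$.** Suppose that
$$
\Sigma_j:=\gamma_1+\dots+\gamma_j\ge2j\log2\qquad\text{for all }j. \tag{14}
$$
We use the standard change of measure along one branch; see Lyons (1997).

Fix $L>1$. Let $W_L^{(n)}$ be the total weight of those nodes at depth $n$ whose own weight and whose ancestors' weights are all at most $L$. Tilting an $\mathrm{LN}(\gamma)$ variable by itself turns its logarithm into an $N(\gamma/2,\gamma)$ variable. Thus, with $B$ a standard Brownian motion,
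$$
\begin{aligned}
\mathbb EW_L^{(n)}&=\mathbb P\{B(\Sigma_j)+\Sigma_j/2-j\log2\le\log L\ \text{ for all }j\le n\}\\
&\le\mathbb P\Big\{\max_{j\le n}B(\Sigma_j)\le\log L\Big\}.
\end{aligned}
$$
Since $\Sigma_j\to\infty$, the event $\{\sup_jB(\Sigma_j)=\infty\}$ has probability at least $1/2$. It is a tail event, so it has probability one. Hence $\mathbb EW_L^{(n)}\to0$.

On the event $\{\sup_nW^{(n)}\le L\}$ we have $W^{(n)}=W_L^{(n)}$ for all $n$. By Fatou's lemma, $W=0$ almost surely on this event. The supremum is almost surely finite, so letting $L\to\infty$ gives $W=0$.

**Step 5: necessity in (a).** Suppose $\bar\lambda\ge4\log2$. We claim that for each $n$ there are arbitrarily large $k$ with
$$
\sum_{i=1}^j\sigma^2_{k-i+1}\ge j\,(2\log2-1/n)\qquad\text{for all }j\le n .
$$
Otherwise, every large $k$ would be the right end of a block of at most $n$ indices on which the mean of $\sigma^2$ is less than $2\log2-1/n$. Any late window could be tiled from the right by such blocks, leaving fewer than $n$ bounded terms. By (12), this would give $\bar\lambda/2\le2\log2-1/n$, a contradiction.

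Choose one such $k$ for each $n$, tending to infinity, and extract a diagonal subsequence as in Step 3. Its limits $\gamma_i$ satisfy (14). By Steps 3 and 4, $\alpha_{t_k}\to0$ along this subsequence.

**Step 6: part (b).** If $\lambda_k\to\lambda$, Step 3 applies to the whole sequence, with $\gamma_i=\lambda/2$ and $W=W_\lambda$. If $\lambda\ge4\log2$, then (14) holds, so $W_\lambda=0$ and $V_{t_k}\to0$.

If $\lambda<4\log2$, take $p$ as in Step 2. Then $q:=2^{1-p}e^{p(p-1)\lambda/4}<1$. For independent centred variables and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. Applied conditionally on the $\Pi_\nu$, this gives
$$
\mathbb E\Big|\sum_{|\nu|=n}\Pi_\nu U^\nu-W^{(n)}\Big|^p\le2q^n\Big(1+\sup_jm_j\Big),
$$
uniformly in $k$. Combine this with (13), and let $k\to\infty$ and then $n\to\infty$. We obtain $V_{t_k}\to W_\lambda$ in law. The sequence $V_{t_k}$ has mean one and is bounded in $L^p$, so $\mathbb EW_\lambda=1$. ∎
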